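# Fill-in of randomized CholeskyQR for sparse matrices under oblivious sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how much sparsity is lost when $X\in\mathbb R^{m\times n}$ is replaced by a sketch $\Omega X$ before it is factorized, as in randomized CholeskyQR. We allow any oblivious subspace embedding $\Omega$ with $s\le m/2$ rows, fixed distortion and fixed failure probability, and we take $n$ large. For $2\le t\le m/n$, we construct a well-conditioned $X$ with $t$ nonzeros per column whose triangular factor has at most $3n$ nonzeros. With constant probability, the factor of $\Omega X$ contains a full triangular block of order $c\min\{n,(nt)^2/s\}$ in every column order. For $s\ge Cn$ and $m\ge n\max\{s,t\}$, we determine the block that a symbolic factorization must allocate for such inputs under the best oblivious sketch. Up to constants, its worst-case expected order is
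$$1+\min\Big\{n,\ \frac{(nt)^2}{s}\Big(1+\min\Big\{\log n,\ \frac{\log^2 n}{\log^2(s/n)}\Big\}\Big)\Big\}.$$
We also show that, for even $n$, $t\ge3$ and $s\le nt^2$, the standard model of rounding with unit roundoff $\mathbf u\le 1/n$ permits breakdown of the sketched Cholesky factorization at condition number $O((n\mathbf u)^{-1/2})$.

## 1 Introduction

We begin with the algorithm. For a tall matrix $W$, CholeskyQR computes the Cholesky factor $Z$ of $W^\top W$ and returns $Q=WZ^{-1}$. Its randomized versions first build a preconditioner from a sketch. Algorithm 1 is the version analyzed by Guan and Fan [1].

> **Algorithm 1:** $[Q,R]=\mathrm{RCholeskyQR2}(X)$, with a random $\Omega\in\mathbb R^{s\times m}$
> 1. $A=\Omega X$
> 2. $G=A^\top A$
> 3. $Y=\mathrm{Cholesky}(G)$
> 4. $W=XY^{-1}$
> 5. $[Q,Z]=\mathrm{CholeskyQR}(W)$
> 6. $R=ZY$

Randomized Householder-Cholesky QR (RHC) [2] obtains $Y$ from a Householder factorization of $A$. In exact arithmetic this is the same $Y$ up to signs, so our results on the nonzeros of $Y$ cover both algorithms.

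### 1.1 Development of sketching for sparse matrices

CholeskyQR2 was analyzed in [3], and randomized preconditioners were developed in [2, 4, 5]. Guan and Fan [1] treat sparse inputs with $v$ dense columns and at most $t$ nonzeros in each other column. Their error bounds hold for any oblivious embedding. They note that a Gaussian sketch may destroy the sparsity of $X$, and suggest that other sketches could be more efficient. Applying a sparse direct factorization to a sparse sketch is also the basis of the least squares solver of Cartis, Fiala and Shao [6].

The existing theory concentrates on the sparsity of $\Omega$ itself. Cohen [7] gave a trade-off between the number of rows and the number of nonzeros per column, and [8] is a recent result at optimal dimension. Nelson and Nguyen [9] proved that $n^{1+\gamma}$ rows require order $1/\gamma$ nonzeros per column over a wide range of $\gamma$. Huang, Rudelson and Tikhomirov [10] gave obstructions to one-sided embeddings of constant sparsity. Sketches with block structure are studied in [11, 12, 13].

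These results do not determine the sparsity of $Y$. That depends on how often two columns of $\Omega$ interact, and on what elimination does with the interactions. For example, two columns with $\zeta$ nonzeros each may overlap with probability about $\zeta/s$ or about $\zeta^2/s$, depending on the design. Even when they overlap, they may be exactly orthogonal.

### 1.2 Considerations and contributions

We ask how far Steps 1–3 can be improved for sparse inputs by choosing the best oblivious sketch. For fixed distortion and failure probability, large $n$, and $m\ge\max\{nt,2s\}$, we prove three results.

1. **Every sketch causes fill-in.** If $t\ge2$ and $s\le nt^2$, there is an input with an $O(n)$-sparse factor for which, with constant probability, $Y$ has order $n^2$ nonzeros in every column order. This input has only $nt$ nonzeros. The result concerns the true nonzeros of $Y$, so cancellation does not avoid it.

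2. **The trade-off for symbolic factorization is sharp.** For $s\ge Cn$ and $m\ge ns$, we give matching lower and upper bounds on the largest dense block. The optimal construction changes near $s=ne^{\sqrt{\log n}}$, from small Gaussian blocks to sparse sign matrices.

3. **The range of condition numbers is limited for every sketch.** For even $n\le1/\mathbf u$, $t\ge3$ and $s\le nt^2$, no analysis based only on the standard model of rounding can guarantee Step 3 beyond $\kappa_2(X)=C(n\mathbf u)^{-1/2}$.

We know of no earlier lower bound on fill-in that holds for all oblivious embeddings. The closest work is [9], from which we take the idea of testing on a random coordinate subspace and finding an overloaded direction. We also use Welch's inequality [14]. Quadratic fill-in for most sparse graphs goes back to [15], and a cycle with a random matching is a classical well-connected graph [16]. Our lemma on cancellation is in the spirit of the strong Hall theory of [17]. It needs a separate proof because the entries of $\Omega X$ are not independent variables.

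### 1.3 Outline and notations

Section 2 collects known results. Section 3 states and proves the bounds on fill-in. Section 4 treats rounding errors and compares the results, and Section 5 concludes. The work is theoretical and contains no numerical experiments.

Logarithms are natural and $[m]=\{1,\dots,m\}$. The columns of $\Omega$, $X$ and $A$ are $\omega_i$, $x_j$ and $a_j$, and $\Omega_I$ is the submatrix with columns in $I$. We write $\|\cdot\|$ for the 2-norm, $\preceq$ for the semidefinite order and $\operatorname{tw}$ for treewidth. The positive constants $c,C,n_0$ depend only on the parameters $\epsilon,p,\eta$ below.

## 2 Some results from the literature

### 2.1 Lemmas for sparse elimination

Eliminating a vertex of a graph removes it and joins all its remaining neighbors. The *filled graph* of an elimination order contains the original edges and all edges created in this way.

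**Lemma 2.1 (Treewidth; see [18, 19]).** Let $\mathcal G$ be a graph.

1. Every filled graph of $\mathcal G$ is chordal. Every chordal supergraph of $\mathcal G$ has a clique of size $\operatorname{tw}(\mathcal G)+1$, and some filled graph has no larger clique.
2. Treewidth does not increase on passing to a subgraph. Deleting one vertex lowers it by at most one.
3. For every vertex set $M$, one can delete at most $\operatorname{tw}(\mathcal G)+1$ vertices so that each remaining component contains at most $|M|/2$ vertices of $M$.

### 2.2 Matrix sketching

**Definition 2.2.** A random $\Omega\in\mathbb R^{s\times m}$ is an *$(\epsilon,p,n)$ oblivious embedding* if, for every fixed $n$-dimensional subspace of $\mathbb R^m$, with probability at least $1-p$ all its vectors satisfy
$$(1-\epsilon)\|x\|^2\le\|\Omega x\|^2\le(1+\epsilon)\|x\|^2 .$$

**Lemma 2.3 (Concentration [20, 21]).**

1. For independent symmetric $n\times n$ matrices $M_i$ and $\theta>0$, whenever the expectations exist,
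$$\mathbb P\Big\{\lambda_{\max}\Big(\sum M_i\Big)\ge x\Big\}\le n\exp\Big(-\theta x+\lambda_{\max}\Big(\sum\log\mathbb E e^{\theta M_i}\Big)\Big).$$
2. Let $B_i$ be fixed $n\times n$ matrices with $\|\sum B_iB_i^\top\|\le\sigma^2$ and $\|\sum B_i^\top B_i\|\le\sigma^2$. For independent standard Gaussians $\gamma_i$, we have $\mathbb P\{\|\sum\gamma_iB_i\|\ge x\}\le2ne^{-x^2/(2\sigma^2)}$.
3. A $k\times d$ matrix, $d\le k$, with independent $N(0,1/k)$ entries has all singular values within $(\sqrt d+x)/\sqrt k$ of $1$, with probability at least $1-2e^{-x^2/2}$.

A *sparse sign matrix* has independent columns. Each has $\zeta$ entries $\pm\zeta^{-1/2}$ with random signs in uniformly random positions.

**Lemma 2.4 (Cohen [7]).** Fix $\epsilon,p\in(0,1)$. For $B>2$, a sparse sign matrix with $CBn\log n$ rows and $\zeta=\lceil C\log n/\log B\rceil$ is an $(\epsilon,p,n)$ oblivious embedding.

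### 2.3 Existing results for RCholeskyQR2

Guan and Fan [1] count $smn+sn^2$ operations for Steps 1 and 2 with a Gaussian sketch. Their accuracy theorem assumes $\kappa_2(X)\le\delta_1$, where
$$\delta_1\le\frac{1}{10.5\,j_X\sqrt{(s+n+1)\mathbf u}} .\tag{1}$$
Here $j_X\ge\|X\|_F/\|X\|$ is computed from their model of sparsity.

## 3 Fill-in of randomized CholeskyQR for sparse matrices

### 3.1 Two measures of fill-in

We attach two graphs to the columns of a matrix $A$. In $\mathcal G(A)$, two distinct columns are adjacent if their supports intersect. In its subgraph $\mathcal G^*(A)$, they are adjacent if they are not orthogonal.

**Definition 3.1 (Front sizes).** The *symbolic front size* of $A$ is $w(A)=\operatorname{tw}(\mathcal G(A))+1$.

If $A$ has full column rank, its *numerical front size* $w^*(A)$ is the largest $h$ with the following property. In every column order, the Cholesky factor of $A^\top A$ has an $h\times h$ principal submatrix with no zero on or above the diagonal.

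By Lemma 2.1, $w(A)$ is the order of the largest full triangular block allocated by symbolic Cholesky factorization in the best column order. Hence $1\le w^*(A)\le w(A)\le n$. A full block of order $h$ forces at least $h^2/2$ entries, and order $h^3$ operations in the classical Cholesky algorithm.

### 3.2 Settings and theoretical results

An embedding must have $s\ge n$. For $n\ge16$, put
$$\Lambda=\log\frac{s\log n}{n}\ge1,\qquad \ell=\frac{\log n}{\Lambda},\qquad \psi=\max\{1,\ell\},\qquad\varphi=\max\{1,\min\{\log n,\ell^2\}\},$$
and
$$h(\theta)=\min\Big\{n,\ \frac{(nt)^2\,\theta}{s}\Big\}.$$

**Theorem 3.2 (Lower bounds for every oblivious sketch).** Fix $\epsilon,p,\eta\in(0,1)$. Let $n\ge n_0$, $t\ge2$ and $m\ge\max\{n(t-1),2s\}$. For every $(\epsilon,p,n)$ oblivious embedding $\Omega\in\mathbb R^{s\times m}$, there is a fixed $X\in\mathbb R^{m\times n}$ with $t$ nonzeros per column, $\kappa_2(X)\le2$ and $\mathcal G(X)$ a cycle, for which the following holds with probability at least $1-p-\eta$.

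The matrix $A=\Omega X$ has full column rank, and
$$w^*(A)\ge c\,h(1).\tag{2}$$
If $m\ge ns$, then also
$$w^*(A)\ge c\,h(\psi),\qquad w(A)\ge c\,h(\varphi).\tag{3}$$

Since $\mathcal G(X)$ is a cycle, $w(X)=3$ and the factor of $X$ has at most $3n$ nonzeros. The matrix $X$ depends on the distribution of $\Omega$, but not on its realization.

**Theorem 3.3 (A matching sketch).** Fix $\epsilon,p\in(0,1)$, and let $m\ge n\ge n_0$ and $s\ge Cn$. There is an $(\epsilon,p,n)$ oblivious embedding $\Omega\in\mathbb R^{s\times m}$ with the following property. Every $X\in\mathbb R^{m\times n}$ with $v$ arbitrary columns and at most $t$ nonzeros in each other column satisfies
$$\mathbb E\,w(\Omega X)\le w(X)+v+C\,h(\varphi).$$

Taking $\eta=(1-p)/2$ in Theorem 3.2 gives the sharp trade-off.

**Corollary 3.4.** Fix $\epsilon,p\in(0,1)$. Let $n\ge n_0$, $t\ge2$, $s\ge Cn$ and $m\ge n\max\{s,t\}$. Then
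$$\inf_\Omega\ \sup_X\ \mathbb E\,w(\Omega X)=\Theta\big(1+h(\varphi)\big).$$
Here $\Omega$ ranges over all $(\epsilon,p,n)$ oblivious embeddings with $s$ rows, and $X$ ranges over matrices with at most $t$ nonzeros per column and $w(X)\le3$.

### 3.3 Lemmas for proving Theorem 3.2

We first show that many columns of a good sketch must interact. We then show that these interactions create large treewidth, and finally that the resulting fill-in does not cancel.

Call a deterministic $\Omega$ *good* if a uniformly random $n$-element set $I\subset[m]$ satisfies
$$(1-\epsilon)I_n\preceq\Omega_I^\top\Omega_I\preceq2I_n\tag{4}$$
with probability at least $\eta$. Call a graph on $[m]$ *$q$-crowded* if every induced subgraph on at least $7m/8$ vertices has a vertex of degree at least $qm$.

**Lemma 3.5 (Interactions between columns of a good sketch).** Let $\Omega$ be good, $n\ge n_0$, $m\ge2s$ and $c_0=((1-\epsilon)/1280)^2$. A graph $F$ is $(c_0\theta/(3s))$-crowded in each of these cases:

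- (a) $F=\mathcal G^*(\Omega)$ and $\theta=1$;
- (b) $F=\mathcal G^*(\Omega)$, $\theta=\psi$ and $m\ge ns$;
- (c) $F=\mathcal G(\Omega)$, $\theta=\varphi$ and $m\ge ns$.

*Proof.* If a fraction $f$ of the columns have $\|\omega_i\|^2<1-\epsilon$, goodness gives $(1-f)^n\ge\eta$. Thus $f\le1/8$ for large $n$. Take any set of at least $7m/8$ indices and discard these short columns. The remaining set $\Gamma$ has at least $3m/4$ elements. Put $y_i=\omega_i/\|\omega_i\|$ for $i\in\Gamma$.

For nonempty $T\subset\Gamma$, the Gram matrix of $(y_i)_{i\in T}$ has trace $|T|$ and rank at most $s$. Its squared Frobenius norm is therefore at least $|T|^2/s$. So some $i\in T$ satisfies
$$\sum_{i'\in T}\langle y_i,y_{i'}\rangle^2\ge|T|/s.\tag{5}$$

Write the maximum degree of $F$ within $\Gamma$ as $km/s-1$. By (5) with $T=\Gamma$, we have $k\ge3/4$. Since $m\ge2s$, the maximum degree is at least $km/(3s)$. It therefore suffices to prove $k\ge c_0\theta$, which already holds in case (a).

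In cases (b) and (c), suppose that $k<c_0\theta$. Then $\theta>1$, so $k<c_0\ell$ in (b), and $k<c_0\min\{\log n,\ell^2\}$ in (c). Set
$$\alpha=\frac1{32\sqrt{c_0}\,\ell}=\frac{40}{(1-\epsilon)\ell},\qquad\rho=\frac{3^{-\Lambda}}{24s}.$$
Call a set of indices a *cap* if some unit vector $z$ satisfies $\langle y_i,z\rangle^2\ge\alpha$ for all its members.

**Claim.** Every $T\subset\Gamma$ with $|T|\ge m/2$ contains a cap of size at least $\rho m$.

*The claim in case (b).* The sum in (5) is at least $m/(2s)$ and has at most $km/s$ nonzero terms. The terms below $1/(4k)$ contribute at most $m/(4s)$. Every term is at most $1$, so at least $m/(4s)$ terms are at least $1/(4k)\ge\alpha$. Take $z=y_i$.

*The claim in case (c).* Let $d=\lceil\min\{\sqrt k,\Lambda\}\rceil$. Then $d\le2\sqrt k$, $d\le\Lambda+1$, and
$$\max\{4d,\ 32k/d\}\le32\max\{\sqrt k,\ k/\Lambda\}\le1/\alpha.\tag{6}$$
Call a coordinate $a\in[s]$ *heavy* if $\sum_{i\in T}y_i(a)^2\ge m/(4s)$. The other coordinates carry total squared mass at most $m/4$. Hence the heavy ones carry at least $|T|/2$.

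Suppose first that every $y_i$, $i\in T$, has fewer than $d$ heavy coordinates in its support. Entries in heavy coordinates with square below $1/(4d)$ then carry mass at most $|T|/4$. So at least $|T|/4\ge m/8$ entries have square at least $1/(4d)$. Some coordinate holds at least $m/(8s)$ of them. By (6), its coordinate vector gives the required cap.

Otherwise, the support of some $y_i$, $i\in T$, contains a set $J$ of $d$ heavy coordinates. The restriction $y_{i'}|_J$ is nonzero only if $i'$ equals $i$ or is adjacent to it. This leaves at most $km/s$ indices, while
$$\sum_{i'\in T}\|y_{i'}|_J\|^2\ge\frac{dm}{4s}.$$
Terms below $d/(8k)$ contribute at most $dm/(8s)$. So at least $m/(8s)$ terms are at least $d/(8k)$.

The unit sphere of $\mathbb R^J$ has a $1$-net of at most $3^d$ points. Every unit vector has inner product at least $1/2$ with one of these points. Hence one net point $z$ satisfies $\langle y_{i'},z\rangle^2\ge d/(32k)$ for at least $3^{-d}m/(8s)\ge\rho m$ indices. By (6), the claim follows.

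*The contradiction.* A nonempty cap exists, so $\alpha\le1$ and $\ell\ge40$. Put $r=\lfloor\ell/10\rfloor\ge3\ell/40$. If $I$ contains $r$ members of one cap, then
$$\|\Omega_I\|^2\ge r(1-\epsilon)\alpha\ge3,$$
and (4) fails.

Since $\Lambda\le(\log n)/40$ and $m\ge ns$, we have $\rho m\ge r$ for large $n$. Let $b=\lceil\rho m\rceil\le2\rho m$. As $nb\le m/4$, repeated use of the claim gives $n$ disjoint caps of size $b$.

Select each index of $[m]$ independently with probability $\pi=n/(2m)$. Then $b\pi\le1/24$. Using $r\le(\log n)/10$, we also get
$$\frac{b\pi}{r}\ge\frac{3^{-\Lambda}n}{48sr}\ge\frac{3^{-\Lambda}e^{-\Lambda}}{4.8}\ge e^{-4\Lambda}.$$
Each cap therefore receives at least $r$ selected indices with probability at least
$$\binom br\pi^r(1-\pi)^b\ge\tfrac12e^{-4\Lambda r}\ge\tfrac12n^{-0.4}.$$
These events are independent for the $n$ caps.

Except with probability $e^{-n/6}$, at most $n$ indices are selected, and they can be completed at random to a uniform $n$-element set. Thus (4) has probability at most $e^{-n/6}+e^{-n^{0.6}/2}<\eta$. This contradicts goodness. ∎

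**Lemma 3.6 (From interactions to treewidth).** Let $F$ be a $q$-crowded graph on $[m]$. Fill $\nu$ blocks of $\tau$ positions each with distinct, uniformly random indices from $[m]$. Let $H$ join two blocks when they contain indices adjacent in $F$, and let $\mathcal C$ be a fixed cycle through all the blocks.

If $h=\min\{\nu,(\nu\tau)^2q\}\ge C$, then $\operatorname{tw}(H\cup\mathcal C)+1\ge ch$ with probability at least $1-2\eta$.

*Proof. A large matching in $H$.* Let $d=\lceil qm\rceil$, and let $F'$ be an edge-maximal subgraph of $F$ with degrees at most $d$. Consider the vertices with degree below $d$ in $F'$. By maximality, all edges of $F$ between them belong to $F'$, so they induce degrees below $qm$ in $F$. There are thus fewer than $7m/8$ such vertices, and $F'$ has at least $md/16$ edges.

Put $\beta=\eta/64$ and $\Delta=\min\{q,\beta/(\nu\tau^2)\}$. Keep each edge of $F'$ independently with probability $\Delta m/d\le1$. Call a pair of positions in different blocks *active* if its indices form a kept edge.

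Each pair is active with the same probability $\pi\in[\Delta/8,2\Delta]$. Given that one pair is active, the conditional probability that another is active is

- at most $\frac{d}{m-2}\cdot\frac{\Delta m}{d}\le2\Delta$, if they share a position;
- at most $\pi\frac{m(m-1)}{(m-2)(m-3)}\le\pi(1+10/m)\le4\Delta$, if they do not.

Here we used that $m\ge h$ is large. The number $Z$ of active pairs satisfies
$$\mu:=\mathbb EZ=\binom\nu2\tau^2\pi\ge\frac{\beta h}{32},\qquad\operatorname{Var}Z\le\mu+4\nu\tau\Delta\mu+\frac{10\mu^2}m\le2\mu+\frac{10\mu^2}m.$$

Let $Z'$ count the active pairs that share a block with another active pair. At most $2\nu\tau^2$ pairs touch two given blocks, so $\mathbb EZ'\le8\nu\tau^2\Delta\mu\le8\beta\mu$. By the inequalities of Chebyshev and Markov, $Z\ge\mu/2$ and $Z'\le\mu/4$ except with probability
$$8/\mu+40/m+32\beta\le\eta.$$
In that case $H$ has a matching of size $50r$, where $r=\lfloor\mu/200\rfloor$.

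*The treewidth.* Condition on the existence of such a matching, and choose one uniformly from those in $H$. The distribution of $H$ is invariant under permutations of the blocks. Hence, given its $100r$ endpoints, the chosen matching is a uniform perfect matching on them. Cut $\mathcal C$ into $r$ arcs with $100$ endpoints each.

Fix two disjoint families of at least $r/5$ arcs each. Reveal the partners of the endpoints in the first family one at a time. This takes at least $10r$ steps. Until the second family is hit, each step hits it with probability at least $1/5$. So no matching edge joins the families with probability at most $(4/5)^{10r}\le e^{-2r}$. There are at most $3^r$ pairs of families, so all such pairs are joined except with probability $(3e^{-2})^r\le\eta$.

Suppose that all such pairs are joined and that $\operatorname{tw}(H\cup\mathcal C)+1\le r/10$. Apply Lemma 2.1(3) with one marked vertex on each arc. At least $0.9r$ arcs remain intact, and each component contains at most $r/2$ of them.

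The components can now be split into two groups with at least $r/5$ intact arcs each. Indeed, take one component with at least $r/5$ intact arcs if there is one, and otherwise add components until this count is reached. No edge joins the two groups, which is a contradiction. Thus $\operatorname{tw}(H\cup\mathcal C)+1>r/10\ge ch$. ∎

**Lemma 3.7 (Absence of cancellation).** Let $V_1,\dots,V_n$ be subspaces of $\mathbb R^s$. Suppose that there are linearly independent vectors $z_1,\dots,z_n$ with $z_j,z_{j+1}\in V_j$, indices being taken modulo $n$. For almost all choices $a_j\in V_j$, the following statements hold.

1. $A=[a_1,\dots,a_n]$ has full column rank.
2. $\mathcal G^*(A)$ joins $i$ and $j$ exactly when $V_i$ and $V_j$ are not orthogonal.
3. In every column order, each edge of the filled graph of $\mathcal G^*(A)$ is a nonzero of the Cholesky factor of $A^\top A$.

In particular, $w^*(A)\ge\operatorname{tw}(\mathcal G^*(A))+1$.

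*Proof.* A polynomial that is nonzero somewhere is nonzero almost everywhere. This gives statement 2, and the choice $a_j=z_j$ gives statement 1.

For $S\subset[n]$, let $P_S$ project orthogonally onto the complement of $\operatorname{span}\{a_j:j\in S\}$. We first show that, almost everywhere,
$$\dim P_SV_l\ge2\quad\text{whenever } l\notin S\text{ and }S\cup\{l\}\ne[n].\tag{7}$$
Pick $i\notin S\cup\{l\}$. Going around the cycle, set $a_j=z_{j+1}$ for $j=l+1,\dots,i-1$, and $a_j=z_j$ for $j=i+1,\dots,l-1$. These vectors, together with $z_l,z_{l+1}\in V_l$, are independent. The corresponding rank condition then holds almost everywhere, which proves (7).

For $i,j\notin S$, consider the bilinear form $B^S_{ij}(x,y)=x^\top P_Sy$ on $V_i\times V_j$. Its coefficients are rational functions of $(a_k)_{k\in S}$. So the form is either zero almost everywhere or nonzero almost everywhere. For distinct $i,j,l\notin S$,
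$$B^{S\cup\{l\}}_{ij}(x,y)=B^S_{ij}(x,y)-\frac{B^S_{il}(x,a_l)\,B^S_{lj}(a_l,y)}{\|P_Sa_l\|^2}.$$
Fix a generic choice of $(a_k)_{k\in S}$, and suppose that the left side vanishes for almost all $a_l$. Then
$$B^S_{ij}(x,y)\,\|P_Sa\|^2=B^S_{il}(x,a)\,B^S_{lj}(a,y)\qquad\text{for all }x\in V_i,\ y\in V_j,\ a\in V_l.$$
By (7), for each $x$ we can choose $a$ with $P_Sa$ nonzero and orthogonal to $x$. This gives $B^S_{ij}=0$. The product on the right then vanishes identically, so $B^S_{il}=0$ or $B^S_{lj}=0$.

Consequently, $B^{S\cup\{l\}}_{ij}$ is nonzero if $B^S_{ij}$ is nonzero, or if both $B^S_{il}$ and $B^S_{lj}$ are nonzero. This is the rule for eliminating $l$. By induction, if $ij$ is a filled edge with $i$ before $j$, and $S$ is the set of predecessors of $i$, then $B^S_{ij}\ne0$.

The corresponding entry of the factor is $B^S_{ij}(a_i,a_j)/\|P_Sa_i\|$, which is nonzero almost everywhere. There are finitely many orders, so statement 3 follows. Lemma 2.1(1) gives the last assertion. ∎

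### 3.4 Proof of Theorem 3.2

We construct a random input and then fix it by averaging. The lemmas are used with $\eta'=\eta/7$ in place of $\eta$.

#### 3.4.1 The input matrix

Choose distinct, uniformly random row indices $i(j,a)$ for $j\in[n]$ and $a\in[t-1]$. They form $n$ blocks of size $t-1$. Column $j$ of $X$ is supported on block $j$ and on the extra row $i(j+1,1)$, where $j+1$ is taken modulo $n$. Thus $\mathcal G(X)$ is the cycle $\mathcal C$ through $1,\dots,n$.

Choose the entry of column $j$ in row $i(j,1)$ uniformly from $[1,1.1]$. Choose its other nonzero entries uniformly from $(0,0.1/t]$. All these choices are independent of each other and of $\Omega$.

The large entries form a matrix with singular values in $[1,1.1]$. The small entries form a matrix with row and column sums at most $0.1$, hence with norm at most $0.1$. Therefore $\kappa_2(X)\le1.2/0.9<2$.

#### 3.4.2 The lower bounds on the front sizes

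Let $\mathcal E$ be the event that (4) holds for $I=\{i(j,1):j\in[n]\}$. The embedding property gives $\mathbb P(\mathcal E)\ge1-p$. By the definition of goodness,
$$\mathbb P(\mathcal E\text{ holds and }\Omega\text{ is not good})\le\eta'.$$

Fix a good $\Omega$ and an applicable pair $(F,\theta)$ from Lemma 3.5. Apply Lemma 3.6 with $\nu=n$, $\tau=t-1\ge t/2$ and $q=c_0\theta/(3s)$. Except with probability $2\eta'$,
$$\operatorname{tw}(H\cup\mathcal C)+1\ge c\,h(\theta).\tag{8}$$
If $h(\theta)$ is below a constant, so that the lemma does not apply, then (8) is trivial after decreasing $c$.

On $\mathcal E$, Lemma 3.7 applies with $z_j=\omega_{i(j,1)}$ and $V_j=\operatorname{span}\{\omega_i:i\in\operatorname{supp}x_j\}$. Consecutive subspaces share a nonzero vector, so almost surely $\mathcal C\subset\mathcal G^*(A)$.

If $F=\mathcal G^*(\Omega)$, the same lemma gives $H\subset\mathcal G^*(A)$. Then (8) yields $w^*(A)\ge c\,h(\theta)$.

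If $F=\mathcal G(\Omega)$, note that almost surely the support of $a_j$ is the union of the supports of the $\omega_i$ that enter it. Hence $H\cup\mathcal C\subset\mathcal G(A)$, and (8) yields $w(A)\ge c\,h(\varphi)$.

There are at most three cases. All the conclusions therefore hold with probability at least $1-p-7\eta'$ over $X$ and $\Omega$. Some fixed $X$ achieves this probability over $\Omega$ alone. ∎

**Remark 1.** If $m=n(t-1)$, the input has no zero rows, and (2) applies to every embedding that halves the number of rows. For larger $m$, appending one dense column removes the zero rows and cannot decrease $w(\Omega X)$. The resulting matrix belongs to the model of [1] with $v=1$.

### 3.5 A lemma for proving Theorem 3.3

The upper bound needs embeddings whose columns rarely overlap. A *block Gaussian sketch* has $N$ groups of $k$ rows. Each column $i$ independently chooses a uniform group $b(i)$. It has independent $N(0,1/k)$ entries in that group and zeros elsewhere.

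Such block constructions are familiar [11, 12, 13]. We include a proof of the version we need, which has logarithmic block size and no assumption on coherence.

**Lemma 3.8 (The block Gaussian sketch).** Fix $\epsilon,p\in(0,1)$. If $n\ge n_0$, $n\le N\le n^2$ and $k\ge C\log n$, the block Gaussian sketch is an $(\epsilon,p,n)$ oblivious embedding.

*Proof.* Let $U\in\mathbb R^{m\times n}$ have orthonormal columns and rows $u_i^\top$, and put $L=\log n$. Call row $i$ *large* if $\|u_i\|^2>1/L$, and *small* otherwise. There are at most $nL$ large rows. Write $U=U_1+U_2$, where $U_1$ keeps the large rows and $U_2$ keeps the small ones. For each group $b$, define
$$\alpha_b=\sum_{i\text{ large},\ b(i)=b}\|u_i\|^2,\qquad\Sigma_b=\sum_{i\text{ small},\ b(i)=b}u_iu_i^\top.$$

*The choice of groups.* A sum $Z$ of independent variables in $[0,1]$ satisfies $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$. Apply this to the number of large rows in a group and to $L\operatorname{tr}\Sigma_b$. Both have mean at most $L$. A union bound shows that, except with probability $2/n$,
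$$\text{every group has at most }5L\text{ large rows and }\operatorname{tr}\Sigma_b\le5.\tag{9}$$

The same inequality gives $\mathbb Ee^{\alpha_b}<6$. So $N^{-1}\sum_be^{\alpha_b}\le K:=24/p$, except with probability $p/4$. Condition on such an assignment of the large rows. For a small row, $L\|u_i\|^2\le1$, and convexity gives
$$\mathbb E\exp(L\alpha_{b(i)}u_iu_i^\top)\preceq I_n+LK\,u_iu_i^\top.$$
Lemma 2.3(1) with $\theta=L$ now shows that, except with probability $1/n$,
$$\Big\|\sum_b\alpha_b\Sigma_b\Big\|\le K+2.\tag{10}$$
Fix groups satisfying (9) and (10). Since $U_1^\top U_2=0$, it remains to bound three parts of $U^\top\Omega^\top\Omega U-I_n$.

*The large rows.* The corresponding columns of $\Omega$ form at most $nL$ Gaussian blocks on disjoint rows, each with at most $5L$ columns. Apply Lemma 2.3(3) with $x=\sqrt{6L}$. Except with probability $1/n$, all their singular values are $1+O(\sqrt{L/k})$. Thus
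$$\|U_1^\top(\Omega^\top\Omega-I_m)U_1\|=O(\sqrt{L/k}).$$
On this event $\|\Omega U_1\|\le2$, and the block $M_b$ of $\Omega U_1$ in group $b$ satisfies $\|M_b\|_F^2\le4\alpha_b$.

*The small rows.* The rows $g^\top$ of $\Omega U_2$ are independent centered Gaussians. A row in group $b$ has covariance $S=\Sigma_b/k$, with $\operatorname{tr}S\le5/k$. The inequalities of Hölder and Minkowski give
$$\mathbb E(gg^\top)^r\preceq(2r-1)!!\,(\operatorname{tr}S)^{r-1}S .$$
Since $(2r-1)!!\le2^rr!$, summing the exponential series gives
$$\log\mathbb Ee^{\theta gg^\top}\preceq(\theta+40\theta^2/k)S\qquad\text{for }|\theta|\le k/20.$$
The covariances sum to $U_2^\top U_2\preceq I_n$. Apply Lemma 2.3(1) to the matrices $gg^\top$ and the constant summand $-U_2^\top U_2$, and then to their negatives. With $\theta=\sqrt{kL}$, we obtain
$$\|U_2^\top(\Omega^\top\Omega-I_m)U_2\|\le42\sqrt{L/k},$$
except with probability $2/n$.

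*The cross term.* Condition on $\Omega U_1$, and let $m_{b,a}^\top$ be row $a$ of $M_b$. Then $(\Omega U_1)^\top\Omega U_2$ is a Gaussian series with coefficients $k^{-1/2}m_{b(i),a}u_i^\top$, for small $i$ and $a\in[k]$. Its two variance matrices satisfy
$$\frac1k\sum_b(\operatorname{tr}\Sigma_b)M_b^\top M_b\preceq\frac{20}kI_n,\qquad\frac1k\sum_b\|M_b\|_F^2\,\Sigma_b\preceq\frac{4(K+2)}kI_n.$$
By Lemma 2.3(2), its norm is $O(\sqrt{KL/k})$, except with probability $2/n$.

The total distortion is $O(\sqrt{KL/k})\le\epsilon$. The total failure probability is at most $p/4+8/n\le p$. ∎

### 3.6 Proof of Theorem 3.3

Suppose that any two distinct columns of $\Omega$ have intersecting supports with probability at most $q$. The sparse columns of $X$ occupy at most $nt$ rows. Mark a sparse column if its support contains a row $i$ for which $\omega_i$ overlaps $\omega_{i'}$, where $i'$ is another of these rows. Each sparse column is marked with probability at most $nt^2q$.

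After the marked columns and the $v$ arbitrary columns are deleted, $\mathcal G(\Omega X)$ is a subgraph of $\mathcal G(X)$. Lemma 2.1(2) gives
$$\mathbb E\,w(\Omega X)\le w(X)+v+\min\{n,(nt)^2q\}.\tag{11}$$
Let $C_1$ be a large constant. There are three cases.

1. If $s\le C_1n\log n$, then $\varphi=\log n$ and $h(\varphi)\ge n/C_1$ for large $n$. A dense Gaussian sketch is an embedding by Lemma 2.3(3), and the trivial bound $w(\Omega X)\le n$ suffices.

2. If $s>C_1n\log n$ and $\Lambda\le\sqrt{\log n}$, then $\varphi=\log n$. Use Lemma 3.8 with $k=\lceil C\log n\rceil$ and $N=\lfloor s/k\rfloor$, padded with zero rows. Here $q=1/N=O(\varphi/s)$.

3. If $\Lambda>\sqrt{\log n}$, then $\varphi=\max\{1,\ell^2\}$. Use Lemma 2.4 with $B=s/(Cn\log n)$. For large $n$, $\log B\ge\Lambda/2$, so $\zeta=O(1+\ell)$. Here $q\le\zeta^2/s=O(\varphi/s)$.

In the last two cases, (11) completes the proof. ∎

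## 4 Some extensions, discussions and comparisons

### 4.1 The applicability of RCholeskyQR2 under any oblivious sketch

Fill-in also affects rounding errors, because each nonzero above the diagonal of $Y$ causes an update of a diagonal entry. We consider the usual right-looking Cholesky algorithm, which performs the updates $g_{jj}\leftarrow g_{jj}-y_{ij}^2$ one at a time. In the *standard model* [22], each operation may have any relative error of magnitude at most $\mathbf u$.

**Theorem 4.1 (Breakdown in the standard model).** Under the assumptions of Theorem 3.2, suppose also that $n$ is even, $t\ge3$, $s\le nt^2$ and $n\mathbf u\le1$. There is a fixed $X$ with $t$ nonzeros per column and
$$\kappa_2(X)\le C(n\mathbf u)^{-1/2}$$
for which the following holds with probability at least $1-p-\eta$. In every column order, some rounding errors allowed by the standard model make Step 3 of Algorithm 1 break down. Errors are needed only in operations with nonzero operands.

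*Proof.* Choose $n/2$ random blocks of $t-1$ rows, as in Section 3.4.1. Give both columns $2j-1$ and $2j$ the support formed by block $j$ and row $i(j+1,1)$, with blocks numbered modulo $n/2$. For $0<\sigma\le1$, let $X_0$ have the columns
$$e_{i(j,1)}+\sigma e_{i(j,2)},\qquad e_{i(j,1)}-\sigma e_{i(j,2)} .$$
Then $\kappa_2(X_0)=1/\sigma$. Obtain $X$ by adding independent uniform numbers from $[-\xi,\xi]$ at all positions of the prescribed supports.

Let $\mathcal E$ be the event (4) for the $n$ rows $i(j,1),i(j,2)$. The random variable $\|\Omega\|$ is finite. So for each $\sigma$, we can take $\xi$ so small that $\kappa_2(X)\le2/\sigma$ and, on $\mathcal E$ outside an event of probability $\eta/4$,
$$\tfrac12(1-\epsilon)\|X_0x\|^2\le\|Ax\|^2\le3\|X_0x\|^2\quad\text{for all }x.\tag{12}$$

On $\mathcal E$, Lemma 3.7 applies with $z_{2j-1}=\omega_{i(j,1)}$ and $z_{2j}=\omega_{i(j,2)}$. Argue as in Section 3.4.2, using Lemmas 3.5(a) and 3.6 with $\nu=n/2$ and $\eta/4$ in place of $\eta$. Since $s\le nt^2$, we obtain
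$$\operatorname{tw}(H\cup\mathcal C)\ge N:=\lfloor cn\rfloor,$$
at a further cost of $3\eta/4$ in probability. The constant $c$ does not depend on $\sigma$, so we may set $\sigma^2=(1-\epsilon)N\mathbf u/50$. Fix $X$ by averaging.

Now take any column order, and call the earlier column of each pair *leading*. The leading columns induce a subgraph of $\mathcal G^*(A)$ that contains a copy of $H\cup\mathcal C$. The filled graph restricted to them is chordal, so it has a clique of size $N+1$. Let $j$ be the last column of this clique, and let $j'$ be its partner.

By Lemma 3.7, $g_{jj}$ receives at least $N$ nonzero updates. The exact pivot $y_{jj}^2$ is the squared distance from $a_j$ to the span of its predecessors. These do not include $a_{j'}$, so (12) gives $y_{jj}^2\ge(1-\epsilon)/2$.

Let all operations be exact except $N$ of these subtractions, each of which commits the absolute error $-(1-\epsilon)\mathbf u/4$. The total error has magnitude $\gamma=(1-\epsilon)N\mathbf u/4\le(1-\epsilon)/4$. Every intermediate value of $g_{jj}$ is therefore at least $(1-\epsilon)/4$, so the model allows these errors.

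The computation has the same pivots as the exact factorization of $G-\gamma e_je_j^\top$. For $x=e_j-e_{j'}$, (12) gives
$$x^\top(G-\gamma e_je_j^\top)x\le12\sigma^2-\gamma<0.$$
Hence some pivot is nonpositive. ∎

**Remark 2.** Order the pairs of this $X$ as $1,n/2,2,n/2-1,\dots$. Then $X^\top X$ has bandwidth at most five, and each entry is a sum of at most $t$ products. For a sparse implementation, the standard analysis [22, Chapter 10] shows that the first factorization in CholeskyQR2 completes for $\kappa_2(X)\le c(t\mathbf u)^{-1/2}$.

Thus, for fixed $t$, every sketch covered by Theorem 4.1 reduces the range guaranteed by the standard model on these patterns by a factor of order at least $\sqrt n$. The advantage in applicability observed in [1] cannot be guaranteed in that model for all sparse inputs. For $s=O(n)$, the right side of (1) can be raised on these inputs by a factor of at most $O(j_X)$. We do not claim that IEEE arithmetic produces the errors used in the proof.

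### 4.2 Comparison between different sketches

Table 1 lists the regimes of Corollary 3.4. Here $nt$ is the number of nonzeros of the input.

**Table 1.** The optimal symbolic front size, up to constants and truncated to $[1,n]$.

| Number of rows | Front size | Attained by |
|---|---|---|
| $Cn\le s\le C_1n\log n$ | $n$ | any embedding |
| $C_1n\log n\le s\le ne^{\sqrt{\log n}}$ | $\dfrac{(nt)^2\log n}{s}$ | block Gaussian |
| $ne^{\sqrt{\log n}}\le s\le n^2$ | $\dfrac{(nt)^2}{s}\Big(\dfrac{\log n}{\log(s/n)}\Big)^2$ | sparse sign |
| $s\ge n^2$ | $\dfrac{(nt)^2}{s}$ | sparse sign with $\zeta=O(1)$ |

For the input of Theorem 3.2, forming and factorizing $X^\top X$ takes $O(nt)$ operations. After any oblivious sketch with $s\le\min\{nt^2,m/2\}$, the classical factorization alone takes order $n^3$ operations, with probability at least $1-p-\eta$. In the worst case, no such sketch improves Steps 2 and 3 by more than a constant factor over a Gaussian sketch with $O(n)$ rows. Sparse sketches can still make Step 1 much cheaper.

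### 4.3 The scope of the results

The lower bounds concern oblivious sketches and complete triangular factorizations of $\Omega X$. Row sampling based on $X$ creates no new edges in $\mathcal G(X)$ and is not covered. Incomplete factorizations are not covered either. The operation counts concern the preconditioning steps, since an explicit $Q$ can be dense even without sketching.

Corollary 3.4 is sharp for the symbolic front size. For the numerical front size, our lower and upper bounds differ by at most the factor $\varphi/\psi\le\sqrt{\log n}$. This factor is bounded when $s\ge n^{1+\gamma}$ for a fixed $\gamma>0$, and the bounds also agree when $s\le nt^2$. We leave open whether exact orthogonality between overlapping columns can save this factor in the remaining range. The constants have not been optimized.

## 5 Conclusions

For large $n$ and $m\ge nt$, every oblivious embedding that at least halves the number of rows creates, with constant probability, a full triangular block of order $c\min\{n,(nt)^2/s\}$ on some input with $t\ge2$ nonzeros per column. For $s\ge Cn$ and sufficiently tall matrices, we have determined the optimal symbolic front size, including its logarithmic factor, and given sketches that attain it. The same fill-in limits what the standard model of rounding can guarantee for RCholeskyQR2.
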